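# When are your representations in the network? The optimal size of read-only adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

A read-only adapter predicts from the activations of a frozen network and never feeds back into it. We determine how large such an adapter must be to reproduce fine-tuning. Suppose the last $k\ge2$ layers of a width-$N$ network, with a smooth activation and bounded spectral norms, are fine-tuned within a bounded distance. Up to logarithmic factors, the optimal worst-case size of an adapter with error $\varepsilon$ is

$$\frac{N^2}{(\varepsilon^2N)^{1/\lfloor k/2\rfloor}}\quad\text{bits}.$$

An explicit side network attains this bound, in both storage and running time, for every such backbone. The lower bound holds for every adapter architecture, even when fine-tuning changes only one bias vector, and it extends to transformers. Two or three fine-tuned layers can therefore always be replaced by an adapter of near-linear size. Four layers can require size about $N^{3/2}$, and the exponent increases again with every second layer.

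## 1 Introduction

A pre-trained model can be adapted by changing it or by reading it. Full fine-tuning, LoRA [2] and BitFit [3] change it, so every task needs its own pass through the modified layers. Probes and side networks only read it, so one frozen pass serves all tasks.

Dukler et al. [1] showed how far reading can go. Their InCA adapters are small cross-attention modules attached to intermediate activations, and on ViT-L/16 they match full fine-tuning on average over eleven datasets. The authors propose that fine-tuning mainly exposes representations that the frozen model already has. Their theorem separates attention pooling from linear pooling. The comparison with fine-tuning remains empirical.

That comparison is a question about size. The activations include the input, so an adapter holding a copy of the backbone can reproduce any fine-tuning. The hope is that the frozen pass has done most of the work, and that an adapter with about $N$ parameters can finish a computation that uses about $N^2$. We determine how much of the work the frozen pass is guaranteed to save.

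Our contributions are the following.

- We construct a read-only side network of size and running time $\tilde O(N^{2-1/m}\varepsilon^{-2/m})$, where $m=\lfloor k/2\rfloor$. It approximates the actual nonlinear fine-tuned model. Only $\tilde O(N/\varepsilon^2)$ of its bits depend on the task.
- We prove a lower bound that matches in both $N$ and $\varepsilon$, for every $k$. It allows the adapter to read all layers and to use unlimited computation.
- The lower bound is also a separation in accuracy. On the hard tasks, a fixed shift of one bias vector gives accuracy tending to $100\%$, while no adapter below the size threshold reaches $51\%$.

Sec. 2 reviews earlier work, and Sec. 3 defines the problem and the side network. Sec. 4 states the results, which Secs. 5 and 6 interpret. The Appendix proves the positive result and then the negative one.

## 2 Related works

**Efficient adaptation.** Intermediate probes [4], side-tuning [5], ladder side networks [6] and InCA [1] avoid backpropagation through the backbone. The closest theory that we know is that of Sohn et al. [7], who bound the size of an additive side network needed to change the labels of a finite sample. Here the target is a fine-tuned model on an arbitrary distribution, and the adapter sees all frozen activations.

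**Network compression.** Randomized compression underlies several generalization bounds [8, 9, 10]. These bounds gain from small Frobenius norms, noise stability, or reference weights known to the decoder. For example, the compressed layers of [10] have about $\|W_j\|_F^2\|W_{j+1}\|_F^2$ entries at constant error, which is $N^2$ for orthogonal weights. Our savings hold for such weights and come from the frozen activations.

**Forrelation.** A network Jacobian alternates weight matrices with diagonal matrices, as does the $k$-fold Forrelation problem of quantum query complexity [11]. If the weights are known and reading a diagonal entry has unit cost, that problem has complexity $\tilde\Theta(N^{1-1/k})$ [12, 13]. Our costs are reversed: the diagonal entries are free, and information about the weights is charged. We borrow the variance recursion of Bravyi et al. [12]. Our hard distribution is a noisy version of Tal's [14], and we follow his use of small submatrices to bound its moments.

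**Sketching and communication.** The side network combines CountSketch [15] with sampling at geometric scales, in the spirit of [16, 17]. The lower bound uses hypercontractivity, as in one-way communication [18], and a Brascamp–Lieb inequality on compact groups [19]. The new steps are a sketch that handles two layers at the variance cost of one (Lemma 1), and a Fourier argument showing that this is optimal (Lemma 5).

## 3 Method

**Backbone and fine-tuning.** Fix $k\ge2$, $m=\lfloor k/2\rfloor$ and a constant $B$. Let $\sigma$ be non-affine with a bounded Lipschitz derivative, for example GELU, SiLU or $\tanh$. Implicit constants depend only on $\sigma,k,B$. A tilde hides powers of $\log N$, and $N$ is sufficiently large. Norms are Euclidean for vectors and spectral for matrices unless marked otherwise.

Let $h_0=x\in\mathbb R^N$ be the input to the layers being tuned. The frozen backbone computes

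$$z_l=\sum_{j=0}^{l-1}W_{lj}h_j+b_l,\qquad h_l=\sigma(z_l)\in\mathbb R^N,\qquad \|W_{lj}\|\le B,\qquad 1\le l\le k.$$

This includes plain and residual networks. Each instance comes with a scale $H\in[1,N]$, and an input is *admissible* if $\|h_j\|\le H$ for all $j$.

A *fine-tuning* uses weights $W'_{lj}=W_{lj}+\Delta_{lj}$, biases $b_l+\beta_l$ and a head $(a_0,\dots,a_k)$, where

$$H\|\Delta_{lj}\|_F\le B,\qquad \|\beta_l\|\le B,\qquad \|a_j\|\le B. \tag{1}$$

Its pre-activations are $z_l'$, its activations are $h_l'$, and its output is $f'(x)=\sum_j\langle a_j,h'_j\rangle$. For $H\asymp\sqrt N$, condition (1) is the scaling of the tangent-kernel regime [20]. We do not replace $f'$ by its linearization.

**Read-only adapters.** The *trace* of an input is $\operatorname{tr}(x)=(x,z_1,\dots,z_k)$. An adapter is any real function of the trace.

**Definition 1.** A family $\mathcal A$ of adapters *$\varepsilon$-matches fine-tuning* if, for every backbone, fine-tuning and distribution of admissible inputs, some $A\in\mathcal A$ satisfies

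$$\Pr_x\big[\,|A(\operatorname{tr}(x))-f'(x)|>\varepsilon\,\big]\le 1/10.$$

Let $\operatorname{bits}(N,k,\varepsilon)$ be the minimum of $\log_2|\mathcal A|$ over such families.

The adapter may be chosen with full knowledge of the weights and the distribution. Any weight that it uses at inference time counts toward its size.

**The side network.** Put $d_l=z'_l-z_l$ and $\phi_l(d)=\sigma(z_l+d)-\sigma(z_l)$. Subtracting the two forward passes gives

$$d_l=u_l+\sum_{j=1}^{l-1}W'_{lj}\phi_j(d_j),\qquad u_l=\beta_l+\sum_{j=0}^{l-1}\Delta_{lj}h_j, \tag{2}$$

$$f'(x)=\sum_{j=0}^k\langle a_j,h_j\rangle+\sum_{j=1}^k\langle a_j,\phi_j(d_j)\rangle. \tag{3}$$

The trace determines each function $\phi_l$, and a low-rank map approximates $u_l$. Since $\|d_l\|=O(1)$, the nonlinear part of $\phi_l$ matters only on a few large coordinates. The main task is to apply products of weight matrices and the diagonal gates $D_l=\operatorname{diag}\sigma'(z_l)$. We do this two weight matrices at a time.

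**The pair module.** A CountSketch $S\in\mathbb R^{t\times N}$ has independent columns, each with one uniformly placed random sign. Its standard properties are

$$\mathbb E\langle Sp,Sq\rangle=\langle p,q\rangle,\qquad \operatorname{Var}\langle Sp,Sq\rangle\le 2\|p\|^2\|q\|^2/t. \tag{4}$$

Let $U,V$ be $N\times N$ matrices of norm at most one, and let $U_i$ be row $i$ of $U$. The module estimates $VDUv$, where a diagonal contraction $D$ and a vector $v$ arrive at inference time. By rescaling, take $\|v\|=1$. Choose an integer $1\le r\le N$, put $r_j=2^jr$, and let $J\ge0$ be least with $r_J\ge N$. All sketches below are independent of each other and of the sampled sets.

1. *Sample neurons.* Draw nested sets $[N]=R_0\supseteq\dots\supseteq R_J$, independently across neurons, with $\Pr[i\in R_j]=2^{-j}$.
2. *Route by magnitude.* For $j<J$, let $\tilde w_{ij}$ be the median of $\langle SU_i,Sv\rangle$ over $O(\log N)$ sketches of dimension $8r_j$. Let $\lambda_i$ be the first $j<J$ with $|\tilde w_{ij}|>2r_j^{-1/2}$, or $J$ if there is none.
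3. *Estimate.* Let $P_j$ be diagonal with entries $2^j\mathbf 1\{\lambda_i=j,\ i\in R_j\}$. Using fresh sketches $S_j,T_j$ of dimension $r_j$, return

$$Y=\sum_{j=0}^J T_j^\top(T_jV)\,D\,P_j\,(US_j^\top)\,S_jv. \tag{5}$$

At level $j$, the module stores only the rows indexed by $R_j$ of each matrix $US^\top$, and the columns indexed by $R_j$ of $T_jV$. This suffices to compute $P_j$: a neuron in $R_j$ belongs to all earlier sets, and the event $\lambda_i=j$ depends only on levels up to $j$. Since $\mathbb E|R_j|\,r_j=Nr$, the expected storage and running time are $\tilde O(Nr)$.

## 4 Results

**Theorem 1 (optimal size).** Let $B$ be at least a constant depending on $\sigma$. There is $\varepsilon_0>0$ such that, for $N^{-1/2}\le\varepsilon\le\varepsilon_0$,

$$\operatorname{bits}(N,k,\varepsilon)=\tilde\Theta\big(N^{2-1/m}\varepsilon^{-2/m}\big),\qquad m=\lfloor k/2\rfloor.$$

| Fine-tuned layers | 2 or 3 | 4 or 5 | 6 or 7 | 8 or 9 |
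|---|---|---|---|---|
| Optimal size, up to logarithms | $N/\varepsilon^2$ | $N^{3/2}/\varepsilon$ | $N^{5/3}/\varepsilon^{2/3}$ | $N^{7/4}/\varepsilon^{1/2}$ |

Both directions follow from stronger statements.

**Theorem 2 (positive result).** Let $N^{-1/2}\le\varepsilon\le1$. For every backbone and fine-tuning, there is a random adapter $A$ such that each admissible input satisfies

$$\Pr_A\big[\,|A(\operatorname{tr}(x))-f'(x)|>\varepsilon\,\big]\le1/N.$$

The adapter uses $\tilde O(N^{2-1/m}\varepsilon^{-2/m})$ bits and arithmetic operations, counting evaluations of $\sigma$ and $\sigma'$ as operations. Only $\tilde O(N/\varepsilon^2)$ bits depend on the fine-tuning.

**Theorem 3 (negative result).** Let $B$ be as in Theorem 1 and let $(\log N)/\sqrt N\le\varepsilon\le\varepsilon_0$. There are a random backbone without skip connections, a distribution of admissible inputs $x$ and labels $y\in\{\pm1\}$ for each realization, and one fixed fine-tuning, such that:

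1. The fine-tuning consists of a head and a shift of the first bias vector. For every realization, $yf'(x)\ge2\varepsilon$ with probability $1-o(1)$.
2. For each fixed classifier of the trace, the probability over the backbone that its accuracy is at least $0.51$ is at most
$$\exp\big(-\Omega(N^{2-1/m}\varepsilon^{-2/m}/\log N)\big).$$

The same conclusions hold for ReLU networks, and for pre-LayerNorm transformers with $k$ blocks and embedding dimension $N$.

*Proof of Theorem 1.* Average Theorem 2 over the input distribution. Some realization of the side network fails with probability at most $1/N$, which proves the upper bound.

Conversely, suppose $\mathcal A$ $\varepsilon$-matches fine-tuning. For every backbone in Theorem 3, the sign of some member of $\mathcal A$ has accuracy at least $0.9-o(1)$. A union bound in part 2 gives the lower bound on $\log|\mathcal A|$. Monotonicity in $\varepsilon$ covers $N^{-1/2}\le\varepsilon<(\log N)/\sqrt N$. ∎

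## 5 Analysis

**Why layers count in pairs.** Sketching one matrix with $Nr$ numbers adds variance about $1/r$ in each direction. It also multiplies the expected squared norm of the signal by about $N/r$. After $p$ sketches, the variance of the output is about $N^{p-1}/r^p$. Sketching all $k-1$ interior matrices separately would therefore give the exponent $2-1/(k-1)$.

The pair module uses the fact that the gate between two matrices is diagonal. A signal spread over many neurons needs a few precise measurements. A signal concentrated on a few neurons needs a coarse measurement of every neuron. Routing handles both cases, and all intermediate scales, with the same budget. This reduces $p$ to $\lceil(k-1)/2\rceil=m$.

**Partial fine-tuning.** Dukler et al. observe that partial fine-tuning stops improving near the layer of the best adapter. Theorem 2 supports their interpretation for up to three nonlinear layers, with our side network as the adapter. From four layers on, Theorem 3 shows that it cannot hold for all backbones. A bias shift can expose a label that no near-linear-size adapter extracts from all the frozen layers together.

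**Inference and training costs.** A circuit with $s$ wires, gates from a fixed finite list and weights of polylogarithmic precision has a description of $\tilde O(s)$ bits. The running time in Theorem 2 is therefore also optimal among such circuits.

In Theorem 3, a labelled trace takes only $2^{O(N)}$ values. For each value of its random seed, a learner that sees only $s$ labelled traces has $2^{O(sN)}$ possible outputs. At constant $\varepsilon$, training from cached activations thus needs $\tilde\Omega(N^{1-1/m})$ examples on these tasks, whatever the size of the adapter.

## 6 Discussion

A low-rank update that reruns the backbone needs $\tilde O(N/\varepsilon^2)$ bits at every fixed depth. Giving up access to the backbone multiplies this bound by $(\varepsilon^2N)^{1-1/m}$, and Theorem 1 shows that the resulting size is necessary. The extra storage can be shared by all tasks.

The results are worst-case, hold under the budget (1), and have constants that grow with depth. The upper bound does not cover attention or normalization layers, and it constructs the adapter from the fine-tuned weights. The hard backbones contain weights whose effects cancel in the frozen pass. Whether pre-training produces such weights is open, as is the optimal running time when an adapter may look up different frozen weights for each input.

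# Appendix

## A Positive result for the side network

**Lemma 1.** The pair module satisfies $\mathbb EY=VDUv$ and $\operatorname{Var}\langle c,Y\rangle\le31\|c\|^2\|v\|^2/r$ for every $c$.

*Proof.* Take $c,v$ to be unit vectors, and put $w=Uv$ and $p=DV^\top c$. Both have norm at most one. Given the levels $\lambda$, we have $\mathbb E\sum_jP_j=I$. By (4), $\mathbb E[Y\mid\lambda]=VDUv$, so it suffices to bound the expected variance given $\lambda$.

Apply the law of total variance successively to the sets $R_j$, the sketches $S_j$ and the sketches $T_j$. The sets contribute

$$\sum_i p_i^2w_i^2(2^{\lambda_i}-1). \tag{6}$$

By (4), the $S_j$ contribute at most

$$\sum_j\frac2{r_j}\mathbb E\|P_jp\|^2=\sum_i\frac{2\cdot2^{\lambda_i}p_i^2}{r_{\lambda_i}}\le\frac2r,$$

and the $T_j$ contribute at most

$$\sum_j\frac2{r_j}\mathbb E\|P_jUS_j^\top S_jv\|^2\le\frac2r\sum_i\Big(w_i^2+\frac2{r_{\lambda_i}}\Big). \tag{7}$$

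Each routing sketch at level $j$ errs by more than $r_j^{-1/2}$ with probability at most $1/4$. After taking medians, all the bounds $|\tilde w_{ij}-w_i|\le r_j^{-1/2}$ hold with probability at least $1-N^{-2}$. On this event:

- If $\lambda_i\ge1$, neuron $i$ failed the preceding test, so $w_i^2\le18/r_{\lambda_i}$. Hence (6) is at most $18/r$.
- If $\lambda_i<J$, then $1/r_{\lambda_i}\le w_i^2$. Otherwise $1/r_{\lambda_i}\le1/N$. Hence $\sum_i1/r_{\lambda_i}\le2$, and (7) is at most $10/r$.

Off this event, (6) and (7) are $O(N/r)$. The total is at most $30/r+O(1/(Nr))\le31/r$. ∎

**Lemma 2.** Let $0<\eta\le1$. Let $Q$ be a product of at most $2m$ fixed matrices, interleaved with diagonal matrices supplied at inference time, all of norm $O(1)$. A random structure with $\tilde O(N^{2-1/m}\eta^{-2/m})$ stored numbers and operations does the following. For any given diagonal matrices and vectors $v,c$ of norm $O(1)$, it estimates $\langle c,Qv\rangle$ and every coordinate of $Qv$ within $\eta$, with probability at least $1-N^{-2}$.

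*Proof.* Rescale all norms to at most one and pad the product with identities. Starting from $v_0=v$, apply $m$ independent pair modules, applying the remaining diagonal matrices exactly. Call the successive results $v_1,\dots,v_m$. Summing Lemma 1 over a basis gives

$$\mathbb E\|v_s\|^2\le(1+31N/r)\,\mathbb E\|v_{s-1}\|^2\le(32N/r)^s.$$

Let $X_s$ be the inner product of $c$ with the vector obtained by applying all remaining factors exactly to $v_s$. These variables form a martingale, with $X_0=\langle c,Qv\rangle$ and $X_m=\langle c,v_m\rangle$. By Lemma 1,

$$\operatorname{Var}X_m\le\sum_{s=1}^m\frac{31}r\mathbb E\|v_{s-1}\|^2\le m\,32^m\frac{N^{m-1}}{r^m}.$$

This is at most $\eta^2/4$ for some $r=O(N^{1-1/m}\eta^{-2/m})$. If that value exceeds $N$, store the matrices exactly instead. The same variance bound holds for each basis vector in place of $c$. Medians over $O(\log N)$ independent copies give all $N+1$ estimates with failure probability at most $N^{-3}$.

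Finally, $\mathbb E|R_j|\ge1/2$. By Chernoff's bound, every sampled set has size at most $O(\log N)$ times its mean, except with probability $N^{-3}$. In the exceptional case, store nothing and return zero. ∎

**Proof of Theorem 2.** Let $\eta$ be a small constant multiple of $\varepsilon$. Since $\sigma$ is Lipschitz and the matrices have bounded norm, induction in (2) gives $\|d_l\|=O(1)$. It also shows that an error of norm $O(\eta)$ in each equation changes (3) by $O(\eta)$.

*Rank and precision.* Truncate each $\Delta_{lj}$ to its $\min(N,\lceil\eta^{-2}\rceil)$ largest singular values. The spectral error is at most $B\eta/H$, so $u_l$ and $W'_{lj}$ change by $O(\eta)$. Round the low-rank factors, the frozen matrices, the bias shifts and the head to multiples of $N^{-5}$. As $H\le N$, this adds error $O(N^{-3})$.

Write $\tilde u_l$ and $\tilde W_{lj}$ for the resulting versions of $u_l$ and $W'_{lj}$. The vectors $\tilde u_l$ can be computed from the trace in $O(N/\eta^2)$ operations.

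*The nonlinear part.* Put $\psi_l(d)=\phi_l(d)-D_ld$. This map acts coordinatewise, with $\psi_{l,i}(0)=0$ and $|\psi'_{l,i}(t)|\le L|t|$, where $L$ is the Lipschitz constant of $\sigma'$.

The adapter computes correction vectors $\hat\psi_1,\dots,\hat\psi_k$ in order. Given the earlier ones, define

$$\bar d_l=\tilde u_l+\sum_{j=1}^{l-1}\tilde W_{lj}\big(D_j\bar d_j+\hat\psi_j\big). \tag{8}$$

Unrolling (8) expresses $\bar d_l$ as a sum of $O(1)$ terms $Qv$. Each $v$ is an already computed $\tilde u_j$ or $\hat\psi_j$, and each $Q$ contains at most $k-1\le2m$ weight matrices. Lemma 2, with fresh randomness, gives $\hat d_l$ such that $\|\hat d_l-\bar d_l\|_\infty\le\eta$. Set

$$\hat\psi_{l,i}=\psi_{l,i}(\hat d_{l,i})\,\mathbf 1\{|\hat d_{l,i}|>2\eta\}.$$

If the indicator is one, then $|\bar d_{l,i}|>\eta$, so $|\hat d_{l,i}|\le2|\bar d_{l,i}|$. If it is zero, then $|\bar d_{l,i}|\le3\eta$. In both cases the derivative bound gives

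$$|\hat\psi_{l,i}-\psi_{l,i}(\bar d_{l,i})|\le2L\eta|\bar d_{l,i}|.$$

Thus $D_l\bar d_l+\hat\psi_l$ is within $2L\eta\|\bar d_l\|$ of $\phi_l(\bar d_l)$. By induction, $\bar d_l$ and $\hat\psi_l$ have norm $O(1)$, as Lemma 2 requires, and $\|\bar d_l-d_l\|=O(\eta)$.

*Output and size.* The adapter returns

$$\sum_{j=0}^k\langle a_j,h_j\rangle+\sum_{j=1}^k\big(\langle D_ja_j,\bar d_j\rangle+\langle a_j,\hat\psi_j\rangle\big),$$

with $\langle D_ja_j,\bar d_j\rangle$ estimated by Lemma 2. Its error is $O(\eta)\le\varepsilon$, except with probability $O(N^{-2})$.

Each stored sketch entry is a signed sum of rounded entries and has $O(\log N)$ bits. The sketches are linear in $\tilde W_{lj}$. We can therefore store sketches of the rounded frozen matrices alone, and apply the low-rank parts at inference time in $\tilde O(N/\eta^2)$ operations. This is within the claimed bound because $\varepsilon^2N\ge1$. Only the low-rank factors, bias shifts and head depend on the task. ∎

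## B Negative result for all read-only adapters

We first define a task on sign vectors, then prove that it is hard, and finally realize it in a network. Put $n=\lfloor N/(4k)\rfloor$. Products of vectors are coordinatewise. On a sign cube, densities are relative to the uniform measure, and $\hat p$ denotes Fourier–Walsh coefficients.

### B.1 The task

Let $\omega=100(\log n)/n$. Call $O\in SO(n)$ *flat* if, for every $q\ge1$, each submatrix with at most $q$ rows and $q$ columns has squared norm at most $q\omega$.

A Haar-random matrix is flat with probability $1-o(1)$. Indeed, fixed unit vectors satisfy $\Pr[|\langle v,Ov'\rangle|>t]\le2e^{-nt^2/2}$. Take $t^2=q\omega/4$, and apply a union bound over $1/4$-nets on all supports of size $q$. The failure probability is at most $\sum_{q\ge1}2(9n)^{2q}n^{-12q}=o(1)$.

For $0<\rho\le1/8$ and independent standard Gaussian vectors $u,\zeta,\zeta'$, let $\mu_{O,\rho}$ be the law of

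$$s=\operatorname{sign}\big(\sqrt\rho\,u+\sqrt{1-\rho}\,\zeta\big),\qquad t=\operatorname{sign}\big(\sqrt\rho\,Ou+\sqrt{1-\rho}\,\zeta'\big). \tag{9}$$

Each of $s,t$ is uniform, and $(s,t)$ has the same law as $(-s,-t)$.

**Lemma 3.** Let $O$ be flat and $M=\operatorname{diag}(t)\,O\operatorname{diag}(s)$.

(a) $\mathbb EM_{ij}\ge(2\rho/\pi)O_{ij}^2$.

(b) $\operatorname{Var}\langle c,Mv\rangle\le6\omega$ for unit vectors $c,v$.

(c) If $q=\max(|I|,|I'|)\ge1$, then $\hat\mu_{O,\rho}(I,I')^2\le\big(\rho^2\min(1,q\omega)\big)^q$.

*Proof.* Part (a) follows from $\mathbb E\,t_is_j=(2/\pi)\arcsin(\rho O_{ij})$.

For (b), write $\langle c,Mv\rangle=t^\top Ks$ with $K_{ij}=c_iO_{ij}v_j$, so that $\|K\|_F^2\le\omega$. Given $u$, all the signs are independent. By the Efron–Stein inequality, the expected conditional variance is at most $\mathbb E\|K^\top t\|^2+\mathbb E\|Ks\|^2\le2\omega$.

The conditional mean is $\varphi(Ou)^\top K\varphi(u)$ for an odd scalar function with $|\varphi|,|\varphi'|\le1$. Its gradient has norm at most $\|K^\top\varphi(Ou)\|+\|K\varphi(u)\|$. Each of $\varphi(u)$ and $\varphi(Ou)$ has independent centered coordinates. The Gaussian Poincaré inequality therefore bounds the variance of the conditional mean by $4\omega$.

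For (c), a product of the signs of $|I|$ independent Gaussians has Hermite degrees at least $|I|$, since it is odd in each variable. The same holds for $I'$. The two Gaussian subvectors have cross-covariance of norm $\alpha\le\rho\min(1,\sqrt{q\omega})$. Diagonalize it by a singular value decomposition. Hermite components of different degrees are then uncorrelated, and components of degree $d$ have correlation at most $\alpha^d$. Cauchy–Schwarz gives $|\hat\mu_{O,\rho}(I,I')|\le\alpha^q$. ∎

Take matrices $O_1,\dots,O_{2m-1}\in SO(n)$. The even-numbered ones are fixed and flat, and the $m$ odd-numbered ones will be random. Given the matrices, draw independent pairs $(s_l,t_l)$, from $\mu_{O_l,1/8}$ for odd $l$ and from $\mu_{O_l,\rho}$ for even $l$. Draw an independent uniform label $y$ and define the *gates*

$$g_1=s_1,\qquad g_l=t_{l-1}s_l\quad(1<l<2m),\qquad g_{2m}=y\,t_{2m-1}.$$

When $m=1$, also multiply $g_2$ by an independent vector $\xi$ of independent signs with mean $\rho$. Put

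$$F(g)=\tfrac1n\mathbf 1^\top\operatorname{diag}(g_{2m})\,O_{2m-1}\operatorname{diag}(g_{2m-1})\cdots O_1\operatorname{diag}(g_1)\mathbf 1.$$

Let $M_l=\operatorname{diag}(t_l)O_l\operatorname{diag}(s_l)$. Then $yF=n^{-1}\mathbf 1^\top M_{2m-1}\cdots M_1\mathbf 1$ for $m\ge2$, and $yF=n^{-1}\xi^\top M_1\mathbf 1$ for $m=1$.

The $M_l$ are independent orthogonal matrices, and the entrywise square of each $O_l$ is doubly stochastic. If all $O_l$ are flat, Lemma 3 and Efron–Stein give

$$\mathbb E[yF]\ge\gamma,\qquad\operatorname{Var}(yF)=O(\omega), \tag{10}$$

where $\gamma=(4\pi)^{-m}(2\rho/\pi)^{m-1}$ for $m\ge2$ and $\gamma=\rho/(4\pi)$ for $m=1$. In the latter case, $\xi$ contributes variance at most $1/n$.

Choose $\rho$ so that $\gamma=4\varepsilon$, and define

$$C=\Big(\frac{10^{-6}}{\rho^2\omega}\Big)^{1-1/m}\quad(m\ge2),\qquad C=\frac{10^{-6}}{\rho^2}\quad(m=1).$$

For small $\varepsilon_0$ and large $N$, we have $\rho\le1/8$, $C\ge200$, and

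$$C=\Theta\big((n/\log n)^{1-1/m}\varepsilon^{-2/m}\big). \tag{11}$$

### B.2 One classifier succeeds on very few backbones

Information about a random rotation is spread over $n$ directions. The next lemma shows that only a $2/n$ fraction of it reaches the sign vectors.

**Lemma 4.** Draw the odd-numbered matrices from Haar measure on $SO(n)^m$ conditioned on a set of measure $e^{-\Lambda}$. The joint density $p$ of the $m$ odd-numbered pairs has relative entropy at most $2\Lambda/n$ from the uniform law.

*Proof.* We use [19, Theorem 6]. Let $G$ be a compact connected Lie group with a bi-invariant metric, and let $G_i$ be connected Lie subgroups. Let $\Pi_i$ project onto the orthogonal complement of the Lie algebra of $G_i$. If $\sum_ic_i\Pi_i\preceq I$ with $c_i>0$, then

$$\int\prod_if_i^{c_i}\le\prod_i\Big(\int f_i\Big)^{c_i}$$

for all nonnegative right-$G_i$-invariant functions $f_i$, where integrals use Haar probability measure.

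Take $G=SO(n)^m$, and let $G_i$ fix the basis vector $e_i$ in each factor. A rotation in a coordinate plane moves exactly two basis vectors, so $\sum_i\Pi_i=2I$.

Let $\nu$ be the conditioned measure. Let $f_i$ be the joint density under $\nu$ of the $i$th columns of the $m$ matrices, relative to independent uniform directions. Since $\nu$ has density at most $e^\Lambda$, Jensen's inequality gives

$$\frac12\sum_{i=1}^n\mathbb E_\nu\log f_i\le\log\mathbb E_\nu\prod_if_i^{1/2}\le\Lambda+\log\int\prod_if_i^{1/2}\le\Lambda.$$

The same inequality holds after multiplying each matrix on the right by a fixed rotation. Average it over independent Haar choices of these rotations. For independent uniform directions $\bar u_l$, the conditional law of $(O_l\bar u_l)_{l\text{ odd}}$ then has average relative entropy at most $2\Lambda/n$ from independent uniform directions.

Apply this with $\bar u_l=u_l/\|u_l\|$ in (9). Given the $u_l$, the signs are a randomized function of $(O_l\bar u_l)_l$. Replacing these vectors by independent uniform directions makes all the signs jointly uniform. The data processing inequality completes the proof. ∎

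**Lemma 5.** Fix a classifier $A$ of the gates, with values in $\{\pm1\}$. The set of odd-numbered matrices on which it has accuracy at least $0.51$ has Haar measure at most $e^{-nC/200}$.

*Proof.* Suppose this set has measure $e^{-\Lambda}>0$, and draw the matrices from it. Then $\mathbb E[yA(g)]\ge0.02$. Let $p$ be the density in Lemma 4.

*Truncation.* Put $p_0=p\,\mathbf 1\{p\le e^C\}$. Since $p\log p\ge-1$, Lemma 4 and Markov's inequality show that truncation removes mass at most

$$(2\Lambda/n+1)/C. \tag{12}$$

The density $p$ is unchanged when both members of any one pair are negated. The same is true of $p_0$.

*A family of Fourier inequalities.* Mark one member of each of the $m$ pairs, in any way. The unmarked members are jointly uniform under $p$, since this holds given the matrices. After fixing them, $p_0$ becomes a function $f$ of the marked members with $0\le f\le e^C$ and $\mathbb Ef\le1$. For $0<z\le1$, the Bonami–Beckner hypercontractive inequality gives

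$$\sum_Iz^{|I|}\hat f(I)^2\le\|f\|_{1+z}^2\le e^{2Cz}.$$

Index the coefficients of $p_0$ by $\mathbf I=(I_1,\dots,I_{2m})$, where $I_{2j-1}$ belongs to $s_{2j-1}$ and $I_{2j}$ belongs to $t_{2j-1}$. Write $|\mathbf I|_*$ for the total size of the marked sets. Averaging over the unmarked members and using Parseval's identity yields, for every marking,

$$\sum_{\mathbf I}z^{|\mathbf I|_*}\hat p_0(\mathbf I)^2\le e^{2Cz}. \tag{13}$$

Let $\pi_y$ be the subprobability density of the gates given $y$ when $p$ is replaced by $p_0$. We claim that

$$\Sigma:=\|(\pi_+-\pi_-)/2\|_2^2\le(0.005)^2. \tag{14}$$

*The case $m=1$.* Here $\hat\pi_y(\mathbf I)=(y\rho)^{|I_2|}\hat p_0(\mathbf I)$, so only odd $|I_2|$ contribute. Mark $t_1$ and take $z=1/C$ in (13). Since $\rho^2C=10^{-6}$, we obtain $\Sigma\le10^{-6}e^2$.

*The case $m\ge2$.* By the definition of the gates,

$$\hat\pi_y(\mathbf I)=y^{|I_{2m}|}\,\hat p_0(\mathbf I)\prod_{j=1}^{m-1}\hat\mu_{O_{2j},\rho}(I_{2j},I_{2j+1}).$$

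The sign symmetries of all the pairs force the sizes $|I_l|$ to have the same parity in a nonzero term. Every term contributing to $\Sigma$ therefore has all sizes odd.

Group these terms by the positive integers

$$q_j=\max(|I_{2j}|,|I_{2j+1}|),\qquad 1\le j<m,$$

and put $q=\sum_jq_j$. We choose the marking separately for each group. Let $j_*$ minimize $q_j$. Mark $t_{2j-1}$ for $j\le j_*$, and mark $s_{2j-1}$ for $j>j_*$. Then

$$|\mathbf I|_*\le\sum_{j=1}^{j_*}q_j+\sum_{j=j_*}^{m-1}q_j=q+q_{j_*}\le\frac{m}{m-1}\,q.$$

Taking $z=\min(1,q/C)$ in (13), the sum of $\hat p_0(\mathbf I)^2$ over the group is at most

$$e^{2q}\max(1,C/q)^{qm/(m-1)}.$$

By Lemma 3(c), the product of the squared $\hat\mu$ factors is at most $(\rho^2\min(1,q\omega))^q$. At most $2^q$ groups have total $q$. Hence

$$\Sigma\le\sum_{q\ge1}\Big[2e^2\rho^2\min(1,q\omega)\max(1,C/q)^{m/(m-1)}\Big]^q.$$

For $q\le C$, the bracket is at most $2e^2\rho^2\omega C^{m/(m-1)}=2e^2\cdot10^{-6}$. For $q>C\ge200$, it is at most $2e^2/64<1/4$. Summing the two geometric series proves (14).

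*Conclusion.* By Cauchy–Schwarz, (12) and (14),

$$0.02\le\mathbb E[yA(g)]\le0.005+(2\Lambda/n+1)/C.$$

Since $C\ge200$, this implies $\Lambda\ge nC/200$. ∎

### B.3 Proof of Theorem 3

Draw the odd-numbered matrices from Haar measure conditioned on all being flat. This at most doubles the probability in Lemma 5. If $k=2m+1$, also set $g_k=\mathbf 1$ and $O_{k-1}=I$. The input is $x=(g_1,\dots,g_k)$, padded with zeros.

**A gate from four neurons.** Choose $\theta_+,\theta_-$ such that

$$\sigma(\theta_+)\ne\sigma(\theta_-),\qquad\kappa:=\sigma'(\theta_+)-\sigma'(\theta_-)\ne0.$$

Such points exist. Take two points with different derivatives. If their values agree, slightly move one at which the derivative is nonzero. For $g\in\{\pm1\}$, define

$$\Gamma(g,v)=\frac1{2\kappa}\sum_{\alpha,\alpha'\in\{\pm1\}}\alpha\alpha'\,\sigma(\theta_{\alpha g}+\alpha'v).$$

This function is Lipschitz in $v$, and Taylor's theorem gives

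$$\Gamma(g,0)=0,\qquad|\Gamma(g,v)-gv|=O(v^2). \tag{15}$$

These properties also hold for ReLU, with $\theta_\pm=\pm1$.

**The backbone.** Each layer has $kn$ *carrier* neurons. The carrier of an input bit $g$ has pre-activation $\theta_g$. This is an affine function of $g$, and $g$ is an affine function of $\sigma(\theta_g)$. The carriers can therefore pass all bits from one layer to the next.

Layer $l$ also has $4n$ *working* neurons, with pre-activations $\theta_{\alpha g_{l,i}}+\alpha'v_{l,i}$. Here $v_1=0$ and

$$v_{l+1}=O_l\,\Gamma(g_l,v_l),$$

with $\Gamma$ applied coordinatewise. The right side is linear in the working activations of layer $l$. The head computes $\langle\mathbf 1,\Gamma(g_k,v_k)\rangle/\sqrt n$.

This uses $(k+4)n\le N$ neurons per layer, and the remaining neurons have zero weights. Each neuron reads at most one carrier, each carrier feeds at most five neurons, and the map between working neurons has norm at most $2/|\kappa|$. All weight norms and the norm of the head are thus bounded in terms of $\sigma$. The inputs are admissible with $H=O(\sqrt N)$.

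In the frozen network, (15) gives $v_l=0$ for all $l$. The trace is then a fixed function of the gates and does not depend on the matrices. Lemma 5 and (11) prove part 2.

**The fine-tuning.** Add $\alpha'/\sqrt n$ to the bias of each first-layer working neuron. This shift has norm $2$ and sets $v_1=\mathbf 1/\sqrt n$. Compare the resulting network with the ideal recursion

$$v_1^*=\mathbf 1/\sqrt n,\qquad v^*_{l+1}=O_l(g_lv_l^*),$$

whose output $\langle\mathbf 1,g_kv_k^*\rangle/\sqrt n$ equals $F(g)$. By (15) and the Lipschitz property,

$$|f'(x)-F(g)|=O\Big(\sum_{l\le k}\|v_l^*\|_4^2\Big).$$

For $l<2m$, the factor $s_l$ makes $g_l$ uniform and independent of $v_l^*$. The fourth-moment bound for random signs and Jensen's inequality give

$$\mathbb E\|v^*_{l+1}\|_4^4\le3\sum_i\mathbb E\Big(\sum_j(O_l)_{ij}^2(v^*_{l,j})^2\Big)^2\le3\,\mathbb E\|v_l^*\|_4^4.$$

The extra step for odd $k$ preserves the absolute values of the coordinates. Since $\|v_1^*\|_4^4=1/n$, we conclude that $\mathbb E|f'-F|=O(n^{-1/2})$. Combining this with (10), $\gamma=4\varepsilon$ and $\varepsilon\ge(\log N)/\sqrt N$ gives

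$$\Pr[yf'<2\varepsilon]\le\Pr[yF<3\varepsilon]+\Pr[|f'-F|>\varepsilon]=O\Big(\frac\omega{\varepsilon^2}+\frac1{\varepsilon\sqrt n}\Big)=o(1).$$

This proves part 1.

**Transformers.** Set all attention weights to zero. Let the residual stream of a token hold $(g,-g)$ and $k$ disjoint slots $(w_l,-w_l)$, initially zero. These occupy $4kn\le N$ coordinates. The MLP of block $l$ consists of the $4n$ working neurons above. It reads $g_l$ and, for $l>1$, $v_l=w_{l-1}$. It writes $w_l=O_l\Gamma(g_l,v_l)$, where $O_k=I$. The head reads $\langle\mathbf 1,w_k\rangle/\sqrt n$.

The stream has mean zero and squared norm $2kn+2\sum_l\|w_l\|^2$. Choose the LayerNorm gain so that normalization is the identity when all $w_l=0$. Every frozen activation is again a fixed function of the gates, so part 2 holds.

After the bias shift, induction gives $\|w_l\|=O(1)$. Each LayerNorm therefore multiplies the stream by $1+O(1/n)$, which changes the next pre-activation vector by $O(n^{-1/2})$ in norm. The bound $\mathbb E|f'-F|=O(n^{-1/2})$ is preserved, and part 1 follows as before. ∎
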